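# Priors that ignore the exposure: a sharp conflict between estimating an Aalen intensity and estimating its mass

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the multiplicative intensity model on $[0,1]^d$ with an observed deterministic exposure $n\mu$. The intensity $\lambda$ and the function $\mu$ are bounded away from zero and Hölder, with regularities $\alpha>0$ and $\beta\ge0$. Take any prior on $\lambda$ that does not depend on $\mu$. Suppose that its posterior mean attains the minimax Kullback–Leibler rate, or that it satisfies the usual prior mass condition at that rate. We prove that the posterior mean of $\int\lambda$ then has worst-case bias of order at least $n^{-(\alpha+\beta)/(2\alpha+d)}$. A log-spline prior matches this bound up to the parametric term. Hence such a prior can be minimax for the intensity and have root-$n$ expected error for its mass if and only if $\beta\ge d/2$, although a simple function of the likelihood achieves both for every $\beta$. Below the threshold, root-$n$ expected error costs a power of $n$ in the rate for $\lambda$. For $\beta<\alpha$ we obtain the same exact rate in the Robins–Ritov model of binary outcomes missing at random.

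## 1 Introduction

In the multiplicative intensity model of Aalen (1978), events occur at rate $Y_t\lambda(t)$, where the exposure $Y$ is observed and $\lambda$ is unknown. The two main targets of inference are the curve $\lambda$ and its integral, the cumulative intensity. Smoothing methods estimate the first at the minimax rate, and the Nelson–Aalen estimator recovers the second at rate $n^{-1/2}$; see Andersen et al. (1993). A Bayesian analysis, such as that of Lo and Weng (1989), answers both questions with one posterior.

Posterior contraction rates for $\lambda$ were obtained by Belitser et al. (2015) for Poisson processes and by Donnet, Rivoirard, Rousseau and Scricciolo (2017) for general Aalen models. In the latter work the prior need not be adapted to the exposure, and the exposure need not be smooth. Their prior also treats the mass $M_\lambda=\int\lambda$ as a separate real parameter. When the exposure is constant, the posterior of $M_\lambda$ then contracts at the parametric rate. This raises the question studied here. Is there a prior, chosen without reference to the exposure, that is optimal for both $\lambda$ and $M_\lambda$?

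Earlier answers concern particular priors. Bernstein–von Mises theorems for the cumulative hazard were proved by Kim and Lee (2004) and Castillo and van der Pas (2021). Rivoirard and Rousseau (2012), Castillo (2012) and Castillo and Rousseau (2015) showed that specific series, Gaussian and histogram priors can bias smooth functionals. For missing data, Ray and van der Vaart (2020) reduce this bias by letting the prior depend on the propensity score.

The closest results valid for all priors are those of Robins and Ritov (1997) and Ritov, Bickel, Gamst and Kleijn (2014). The Robins–Ritov argument uses arbitrarily rough parameters and a design that is absent from the likelihood. It therefore defeats every method based on the likelihood. Ritov et al. also show, following Bickel and Ritov (2003), that no Bayes estimator in white noise is root-$n$ consistent for all linear functionals at once. For a single functional in a given experiment, they observe that the global and the parametric rate can be reconciled by a suitable prior. They expect the difficulties to persist for smooth parameters, and note that this would be harder to show.

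We answer the question for one functional, every smoothness $\alpha>0$ and every prior. Among priors that ignore the exposure and are minimax for $\lambda$ in Kullback–Leibler risk, the best worst-case expected error for $M_\lambda$, over deterministic exposures of regularity $\beta$, has exact order
$$n^{-1/2}+n^{-(\alpha+\beta)/(2\alpha+d)}.$$
The threshold $\beta=d/2$ does not move as $\lambda$ becomes smoother. Without smoothness of the exposure, the mass is estimated no faster than the whole curve. In this model the exposure can be read from the likelihood, and a likelihood-based estimator attains both optimal rates. The obstruction thus comes from Bayes' rule itself.

The proof rests on the fact that the bias of the posterior mass and the risk of the posterior mean are derivatives of one function of the pair $(\lambda,\mu)$. We integrate around a closed loop of such pairs. The gradient structure of Bayes estimators goes back to Brown (1971). The expression of the risk as a derivative of relative entropy is due to Verdú (2010) for Gaussian noise and to Atar and Weissman (2012) for Poisson noise. The loop argument and the resulting bounds appear to be new.

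Section 2 states the main results. Section 3 gives consequences and treats missing data. The proofs are in Section 4, with auxiliary results in Section 5 and the missing-data proofs in Section 6.

### 1.1 Notation and set-up

Let $\Omega=[0,1]^d$. Under $\mathbb P_{\lambda,\mu}$ we observe the exposure $n\mu$ and a Poisson process $N$ on $\Omega$ with intensity $n\mu\lambda$. For $d=1$ this is the Aalen model with $Y_t=n\mu(t)$, and it satisfies all the exposure assumptions of Donnet et al. Our lower bounds therefore apply to their class of models. For $d>1$ the extra coordinates are marks, such as age or location. The log-likelihood is
$$\ell(\lambda;\mu)=\int\log\lambda\,\mathrm dN-n\int\lambda\mu .$$

A *prior* is any probability measure $\pi$ on the non-negative integrable functions, with $(\lambda,z)\mapsto\lambda(z)$ jointly measurable. It may depend on $n$ and on the class $\mathcal P$ defined below, but not on $\mu$. We write $\hat\lambda$ for the posterior mean and $\hat M=\int\hat\lambda$. With $D(x,y)=x\log(x/y)-x+y$, the risk and the bias are
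$$\rho(\lambda,\mu)=\mathbb E_{\lambda,\mu}\int D(\lambda,\hat\lambda),\qquad B(\lambda,\mu)=\mathbb E_{\lambda,\mu}\hat M-M_\lambda .$$
We put $\rho=\infty$ if the posterior is undefined with positive probability.

For $s>0$, let $\|\cdot\|_{(s)}$ be the Hölder norm, in its Lipschitz version when $s$ is an integer. Let $\|\cdot\|_{(0)}$ be the uniform norm on continuous functions. Fix $\alpha>0$, $\beta\ge0$, $L>0$ and positive $C^\infty$ functions $\lambda_0,\mu_0$ on $\Omega$, for instance $\lambda_0=\mu_0=1$. Define
$$\mathcal P=\big\{(\lambda,\mu):\ \|\log(\lambda/\lambda_0)\|_{(\alpha)}\le L,\ \ \|\log(\mu/\mu_0)\|_{(\beta)}\le L\big\},$$
and let $\mathcal P_{1/2}$ be the same class with radius $L/2$. Set
$$\epsilon_n=n^{-\alpha/(2\alpha+d)},\qquad k_n=n\epsilon_n^2=n^{d/(2\alpha+d)}.$$
The minimax order of $\rho$ over $\mathcal P$ is $\epsilon_n^2$. Unless stated otherwise, the constants $c,C$ and those in $\lesssim$ and $\asymp$ depend only on $d,\alpha,\beta,L,\lambda_0,\mu_0$.

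## 2 Limits on posterior estimation of the mass

We measure how well a prior estimates $\lambda$ by a number $K$, which plays the role of $nv_n^2$ for a contraction rate $v_n$. Either of the following conditions may be used.

* $(A_K)$: $\rho(\lambda,\mu)\le K/n$ for all $(\lambda,\mu)\in\mathcal P$.
* $(B_K)$: $\pi\big(\lambda':\int D(\lambda,\lambda')\le K/n\big)\ge e^{-K}$ for all $\lambda$ occurring in $\mathcal P$.

The second is the prior mass condition of Ghosal et al. (2000), without the second-moment requirement. Both conditions become weaker as $K$ grows. Define
$$r_n(K)=\min\big\{K^{-(\alpha+\beta)/d},\ nK^{-1-3\alpha/d}\big\}.$$
If $K\asymp k_n$, then $r_n(K)\asymp n^{-(\alpha+\beta)/(2\alpha+d)}$.

**Theorem 2.1.** *There is $c>0$ such that, whenever $k_n\le K\le cn^{d/(\alpha+d)}$, every prior satisfying $(A_K)$ or $(B_K)$ has*
$$\sup_{\mathcal P}|B(\lambda,\mu)|\ge c\,r_n(K).$$

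For the upper bound, divide $\Omega$ into $K=J^d$ equal cubes. Let $V_K$ be the space of functions that are polynomials of degree at most $\lceil\alpha\vee\beta\rceil$ on each cube. Let $P$ have independent standard normal coordinates in an $\mathbb L_2$-orthonormal basis of $V_K$, and let $\pi_K$ be the law of $e^P$.

**Theorem 2.2.** *Let $K=J^d$ satisfy $k_n\le K\le2^dn^{d/(\alpha+d)}$. For $n$ large, uniformly over $\mathcal P$,*
$$\mathbb E_{\lambda,\mu}\int\Big(\int D(\lambda,\lambda')\Big)\mathrm d\pi_K(\lambda'\mid N)\lesssim\frac Kn,$$
$$\mathbb E_{\lambda,\mu}\int|M_{\lambda'}-M_\lambda|\,\mathrm d\pi_K(\lambda'\mid N)\lesssim n^{-1/2}+K^{-(\alpha+\beta)/d}.$$

By convexity, the same bounds hold for the posterior means. Call a sequence of priors *minimax* if $\sup_{\mathcal P}\rho=O(\epsilon_n^2)$, and write $\mathcal E_n=\sup_{\mathcal P}\mathbb E_{\lambda,\mu}|\hat M-M_\lambda|$.

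**Corollary 2.1.**

*(i) The smallest possible order of $\mathcal E_n$ among minimax sequences of priors is $n^{-1/2}+n^{-(\alpha+\beta)/(2\alpha+d)}$. In particular, a minimax sequence with $\mathcal E_n=O(n^{-1/2})$ exists if and only if $\beta\ge d/2$.*

*(ii) Let $\beta<d/2$ and*
$$\kappa=\min\Big\{\frac d{2(\alpha+\beta)},\ \frac{3d}{2(3\alpha+d)},\ \frac d{\alpha+d}\Big\},\qquad\text{so that }\ \kappa>\frac d{2\alpha+d}.$$
*If $(A_K)$ or $(B_K)$ holds with $K=o(n^\kappa)$, then $\sqrt n\,\mathcal E_n\to\infty$. When also $\beta\ge d/3$ and $\alpha+2\beta\ge d$, this is sharp: some sequence of priors satisfies $(A_K)$ with $K=O(n^\kappa)$ and has $\mathcal E_n=O(n^{-1/2})$.*

*Proof.* For the lower bounds, apply Theorem 2.1 with $K\vee k_n$ in place of $K$. The term $n^{-1/2}$ comes from the two-point bound for $\lambda_0$ and $e^{1/\sqrt n}\lambda_0$. For the upper bounds, apply Theorem 2.2 with $J=\lceil k_n^{1/d}\rceil$ in (i) and $J=\lceil n^{\kappa/d}\rceil$ in (ii). The extra conditions in (ii) say exactly that $\kappa=d/(2\alpha+2\beta)$. ∎

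**Remark 2.1.** A non-Bayesian estimator attains both rates for every $\beta$. Let $\tilde M=n^{-1}(1+\int\mu^{-1}\mathrm dN)$, which is the Nelson–Aalen estimator plus $1/n$. Rescale a minimax posterior mean to $\tilde\lambda=(\tilde M/\hat M)\hat\lambda$. Its mass is $\tilde M$, which has mean squared error $O(1/n)$, and
$$\int D(\lambda,\tilde\lambda)=\int D(\lambda,\hat\lambda)-D(M_\lambda,\hat M)+D(M_\lambda,\tilde M).$$
The last term is at most $(\tilde M-M_\lambda)^2/\tilde M$. Its mean is $O(1/n)$, because $\tilde M\ge1/n$ and the event $\tilde M<M_\lambda/2$ has exponentially small probability. So $\tilde\lambda$ is minimax. It depends only on $(N,n\mu)$, which the likelihood function determines.

**Remark 2.2.** Theorem 2.1 assumes nothing about the support, entropy or dependence structure of the prior. It does require Kullback–Leibler risk or prior mass, and we do not claim it under $\mathbb L_1$-contraction alone. The upper bound is proved for deterministic exposures only. Outside the range stated in Corollary 2.1(ii), we do not know whether $\kappa$ is optimal.

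## 3 Consequences and illustrations

### 3.1 Fixed parameters and credible intervals

The worst pair in Theorem 2.1 may change with $n$. The failure also occurs at fixed pairs, and it is generic in the topological sense used by Freedman (1965).

**Corollary 3.1.** *Let $\beta<d/2$, and let a sequence of priors satisfy $(A_K)$ or $(B_K)$ with $K=o(n^\kappa)$. Equip $\mathcal P$ with the uniform metric, for which it is complete. For every $(\lambda,\mu)$ outside a meagre subset of $\mathcal P$,*
$$\limsup_{n\to\infty}\sqrt n\;\mathbb E_{\lambda,\mu}|\hat M-M_\lambda|=\infty .$$

When no smoothness is imposed on the exposure, the whole posterior is displaced.

**Corollary 3.2.** *Let $\beta=0$, and let a sequence of priors satisfy $(A_K)$ or $(B_K)$ with $K=O(k_n)$. There are $c>0$, depending also on the constant in $O(k_n)$, pairs $(\lambda_n,\mu_n)\in\mathcal P$ and signs $\sigma_n\in\{-1,1\}$ such that, for $n$ large,*
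$$\mathbb P_{\lambda_n,\mu_n}\Big[\pi\big(\lambda':\sigma_n(M_{\lambda'}-M_{\lambda_n})\le c\epsilon_n\mid N\big)\le e^{-ck_n}\Big]\ge c .$$

Thus equal-tailed credible intervals for $M_\lambda$, of any fixed level, miss the truth with probability at least $c$ along this sequence.

### 3.2 Log-spline priors

Let $d=1$ and $\lambda_0=\mu_0=1$. The log-spline prior of Donnet et al. uses $\lfloor k_n\rfloor$ B-splines of order at least $\alpha$. Its coefficients have a density bounded below by $c^{k_n}$ on a cube. The mass has an independent prior with a positive continuous density.

Suppose that the cube is large enough in terms of $L$. Every $\log\lambda$ in the class is then within $O(\epsilon_n)$ of a spline whose coefficients lie well inside the cube (Ghosal et al., 2000, Section 4). Moving each coefficient and the mass by at most $\epsilon_n$ keeps the uniform error of order $\epsilon_n$. Hence $(B_K)$ holds with $K\asymp k_n\log n$, and the worst-case bias is at least $n^{-(\alpha+\beta)/(2\alpha+1)}$, up to a power of $\log n$.

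Under constant exposure, the same prior gives a parametric posterior for $M_\lambda$. For $\beta<1/2$, arbitrarily small perturbations of the exposure destroy the root-$n$ expected error. By Corollary 2.1, no other prior with the same prior mass restores it.

### 3.3 Outcomes missing at random

In the model of Robins and Ritov (1997) we observe $n$ independent copies of $(X,O,OW)$. The covariate $X$ is uniform on $\Omega$. Given $X$, the variables $O$ and $W$ are independent Bernoulli variables with means $\mu(X)$ and $p(X)$. For example, $W$ may indicate survival to a fixed horizon and $O=0$ loss to follow-up. The target is $M_p=\int p=\mathbb EW$.

Here we take
$$\mathcal P=\{(p,\mu):\ \|\operatorname{logit}p\|_{(\alpha)}\le L,\ \|\operatorname{logit}\mu\|_{(\beta)}\le L\}.$$
A prior is a probability measure on functions $\Omega\to[0,1]$ that does not depend on $\mu$. We define $\rho$, $B$, $\mathcal E_n$, $(A_K)$, $(B_K)$ and minimax sequences as before, with $D$ replaced by the Kullback–Leibler divergence between Bernoulli laws.

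**Theorem 3.1.** *In this model there is $c>0$ such that, whenever $k_n\le K\le cn^{d/(\alpha+d)}$, every prior satisfying $(A_K)$ or $(B_K)$ has*
$$\sup_{\mathcal P}|B|\ge c\,r_n(K)-K/n .$$
*If $\beta<\alpha$, the smallest possible order of $\mathcal E_n$ among minimax sequences of priors is $n^{-1/2}+n^{-(\alpha+\beta)/(2\alpha+d)}$.*

So, for $\beta<\min(\alpha,d/2)$, no prior that ignores the propensity score is both minimax for the regression function and root-$n$ in expected error for the mean. When $\mu$ is known, the Horvitz–Thompson estimator has root-$n$ error throughout.

## 4 Proofs

We use three propositions, proved in Section 5. Define
$$F(N;\mu)=\log\int e^{\ell(\lambda';\mu)}\mathrm d\pi(\lambda'),\qquad R(\lambda,\mu)=\frac1n\mathbb E_{\lambda,\mu}\big[\ell(\lambda;\mu)-F(N;\mu)\big].$$
Then $nR$ is the Kullback–Leibler divergence between $\mathbb P_{\lambda,\mu}$ and $\int\mathbb P_{\lambda',\mu}\,\mathrm d\pi(\lambda')$. In particular $R\ge0$.

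**Proposition 4.1.** *Assume $(A_K)$ or $(B_K)$. Then $R$ is finite on $\mathcal P$, and $R\lesssim K/n$ under $(B_K)$. Let $t\mapsto(\lambda_t,\mu_t)\in\mathcal P_{1/2}$ be continuously differentiable in the uniform norm. Then $R(\lambda_t,\mu_t)$ is continuously differentiable and*
$$\frac{\mathrm d}{\mathrm dt}R(\lambda_t,\mu_t)=\mathbb E_{\lambda_t,\mu_t}\int\Big[\partial_t(\lambda_t\mu_t)\log\frac{\lambda_t}{\hat\lambda}+\dot\mu_t\,(\hat\lambda-\lambda_t)\Big].$$

We need three special cases:
$$\dot R=\mathbb E\int\dot\mu\,D(\lambda,\hat\lambda)\qquad\text{if }\lambda\text{ is fixed},\tag{4.1}$$
$$\dot R=\dot\mu\,B(\lambda,\mu)\qquad\text{if }\lambda\mu\text{ is fixed and }\dot\mu\text{ is constant on }\Omega,\tag{4.2}$$
$$\dot R=\mathbb E\int\mu\dot\lambda\log(\lambda/\hat\lambda)\qquad\text{if }\mu\text{ is fixed}.\tag{4.3}$$

The second proposition says that no estimator can follow a weak random oscillation. Fix a non-zero $C^\infty$ function $\varphi$ with compact support in $(0,1)^d$ and $0\le\varphi\le1$. For an integer $J$ and independent uniform signs $\omega_j$, $j\in\{0,\dots,J-1\}^d$, put
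$$u(z)=\sum_j\omega_j\,\varphi(Jz-j).$$
Then $|u|\le1$ and $\int u^2=\int\varphi^2$.

**Proposition 4.2.** *Let $\xi$ be a random variable independent of $\omega$. Suppose that, for each value of $\xi$, changing one sign changes the law of the data by at most $\eta$ in Hellinger distance. Let $G$ be a function on $\Omega$ determined by $\xi$ and the data. Let $s>0$ and $y=su-G$, and assume $\mathbb E\int\min(y^2,|y|)\le w^2$. Then, for every bounded deterministic $f\ge0$,*
$$\mathbb E\int fuy\ \ge\ s\int fu^2-\|f\|_\infty(\eta s+\eta w+w^2).$$

The third proposition is used for the upper bounds. Take $K$ as in Theorem 2.2, put $m=n/K$, and fix one of the cubes $I$. Equip the restrictions of $V_K$ to $I$ with the uniform norm $\|\cdot\|$, and let $q$ be the dimension of this space. Linear forms carry the dual norm, and $\langle\cdot\rangle$ denotes conditional expectation given the data.

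**Proposition 4.3.** *Let $y$ be a random polynomial on $I$ whose law given the data is log-concave and satisfies*
$$\Big\langle\Gamma(y)+\int_Iy^2-Z(y)\Big\rangle=q,\tag{4.4}$$
*where the function $\Gamma\ge0$ and the linear form $Z$ depend on the data. Suppose that $\mathbb E\|Z\|^2\lesssim m$ and $\mathbb E\|Z\|^4\lesssim n^4$. Suppose also that, for a constant $\gamma>0$, the event*
$$\mathcal A=\Big\{\|Z\|\le\frac{\gamma m}4\ \text{ and }\ \Gamma(g)\ge\frac{\gamma m\|g\|^2}{1+\|g\|}\text{ for all }g\Big\}$$
*has probability at least $1-Ce^{-cm}$. Then $\mathbb E\langle\Gamma(y)\rangle\lesssim1$ and $\mathbb E\langle\|y\|^2\rangle\lesssim1/m$. Moreover, for all data, $\langle\Gamma(y)+\|y\|^2\rangle\lesssim K^2(1+\|Z\|^2)$.*

### Proof of Theorem 2.1

Put $v^2=K/n$. We choose, in this order, a small constant $c_0\le1$, a large constant $A\ge1$, a small constant $c_1\le c_0$, and finally the constant $c$ of the theorem. Set
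$$J=\lceil(AK)^{1/d}\rceil,\quad b=c_0J^{-\alpha},\quad a=c_1\min\Big(J^{-\beta},\frac{b^2}{v^2}\Big),\quad\tau=\min\Big(c_0,\frac ba\Big),\quad h=a\tau .$$
Then $h\le b$ and $ab\asymp r_n(K)$. The condition $K\ge k_n$ gives $b\le v$. The condition $K\le cn^{d/(\alpha+d)}$ makes $v^2/b$, and hence $v$, as small as we wish.

*Step 1: a closed loop.* Let $\lambda^s=\lambda_0e^{su}$, and define $\mu_1$ by
$$1+\frac\tau{\mu_1}=e^{-hu}\Big(1+\frac\tau{\mu_0}\Big).$$
By this definition,
$$\lambda^*:=\frac{\lambda^b\mu_1}{\mu_1+\tau}=\frac{\lambda^{b+h}\mu_0}{\mu_0+\tau}.$$
The following five legs therefore form a closed loop. On legs 1 and 3 we interpolate the logarithm of the exposure linearly.

| Leg | Intensity | Exposure | Parameter |
|---|---|---|---|
| 1 | $\lambda^b$ | from $\mu_0$ to $\mu_1$ | from $0$ to $1$ |
| 2 | $\lambda^b\mu_1/(\mu_1+t)$ | $\mu_1+t$ | $t$ from $0$ to $\tau$ |
| 3 | $\lambda^*$ | from $\mu_1+\tau$ to $\mu_0+\tau$ | from $0$ to $1$ |
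| 4 | $\lambda^{b+h}\mu_0/(\mu_0+t)$ | $\mu_0+t$ | $t$ from $\tau$ to $0$ |
| 5 | $\lambda^s$ | $\mu_0$ | $s$ from $b+h$ to $b$ |

We then multiply all the exposures by $\xi$, which is uniform on $[1,1+c_0]$ and independent of $\omega$. The intensities are left unchanged.

*Step 2: the loop lies in $\mathcal P_{1/2}$.* Let $H(z,x)$ vanish at $x=0$ and have derivatives up to order $\lceil\alpha\vee\beta\rceil+1$ bounded by $C_H$ for $|x|\le c_0$. By the chain rule, the derivatives of order $i\le\lceil\alpha\vee\beta\rceil$ of $z\mapsto H(z,au(z))$ are $O(C_HaJ^i)$. Interpolation gives
$$\|H(\cdot,au)\|_{(s)}\lesssim C_H\,aJ^s,\qquad s\in\{\alpha,\beta\}.$$

With $x=au(z)$ we have
$$\frac1{\mu_1}=\frac{e^{-\tau x}}{\mu_0(z)}-\int_0^xe^{-\tau x'}\mathrm dx' .$$
So, for $c_0$ small, $\mu_1$ is a positive smooth function of $(z,x)$. It equals $\mu_0$ at $x=0$, and its derivatives are bounded uniformly in $\tau$. For $|t|\le2\tau$ it follows that
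$$\Big\|\log\frac{\mu_1+t}{\mu_0+t}\Big\|_{(\beta)}\lesssim aJ^\beta\le c_0,\qquad\Big\|\log\frac{1+t/\mu_1}{1+t/\mu_0}\Big\|_{(\alpha)}\lesssim\tau aJ^\alpha\le c_0 .$$
The second bound uses $C_H\lesssim|t|$. In addition, $\log(1+t/\mu_0)$ and $\log\xi$ are $O(c_0)$ in both norms, and $\|su\|_{(\alpha)}\lesssim c_0$ for $0\le s\le2b$.

Hence, for $c_0$ small, the loop lies in $\mathcal P_{1/2}$. So do the extensions of legs 2 and 4 to $|t|\le2\tau$. We now fix $c_0$.

*Step 3: the risk along the loop.* For each pair $(\lambda,\mu)$ in the table,
$$\mathbb E_\xi\,\rho(\lambda,\xi\mu)\lesssim v^2.\tag{4.5}$$
This is immediate under $(A_K)$. Under $(B_K)$, formula (4.1) gives $\partial_\xi R(\lambda,\xi\mu)\gtrsim\rho(\lambda,\xi\mu)$. We integrate over $\xi$ and use $0\le R\lesssim v^2$.

*Step 4: legs 1 to 4.* The five increments of $R$ sum to zero. We divide each by $\xi$ and average over $(\omega,\xi)$.

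On legs 1 and 3 we have $|\dot\mu|\lesssim a$. By (4.1) and (4.5), these legs contribute $O(av^2)$.

By (4.2), legs 2 and 4 together contribute at most $2\tau\bar B$ in absolute value. Here $\bar B$ is the average of $|B|$ over $\omega$, $\xi$, the two legs and $t\in[0,\tau]$.

*Step 5: leg 5.* Fix $s\in[b,b+h]$. Put $f=\lambda_0\mu_0$, $G=\log(\hat\lambda/\lambda_0)$ and $y=su-G$. The exposure $\xi\mu_0$ does not involve $\omega$, so $G$ is determined by $(\xi,N)$. We have
$$D(\lambda^s,\hat\lambda)=\lambda^s(e^{-y}-1+y)\ge e^{-1}\lambda^s\min(y^2,|y|).$$
Thus (4.5) gives $\mathbb E\int\min(y^2,|y|)\lesssim v^2$, and so $\mathbb E\int|y|\lesssim v$.

The squared Hellinger distance between two Poisson processes is at most the squared $\mathbb L_2$-distance between the square roots of their intensities. Proposition 4.2 therefore applies with
$$\eta^2\lesssim ns^2J^{-d}\le\frac{s^2}{Av^2}.$$
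By (4.3), and since $s\le2v$,
$$\mathbb E\big[\xi^{-1}\partial_sR(\lambda^s,\xi\mu_0)\big]=\mathbb E\int fe^{su}uy\ \ge\ s\Big(\int fu^2-\frac C{\sqrt A}-Cv\Big)-Cv^2,$$
where $C$ does not depend on $A$. Note that $\int fu^2\ge\min f\int\varphi^2$. Take $A$ large, and then $v$ and $v^2/b$ small. The right-hand side is then at least $c_*b$, where $c_*=\frac12\min f\int\varphi^2$.

*Step 6: conclusion.* Steps 4 and 5 give $c_*hb\le Cav^2+2\tau\bar B$. Since $h=a\tau$,
$$2\bar B\ge a\Big(c_*b-\frac{Cv^2}\tau\Big),\qquad\text{where}\quad\frac{v^2}\tau\le\max\Big(\frac{v^2}{c_0},\,c_1b\Big).$$
For $c_1$ and $c$ small, we obtain
$$\sup_{\mathcal P}|B|\ge\bar B\ge c_*ab/4\gtrsim r_n(K).\qquad∎\tag{4.6}$$

### Proof of Theorem 2.2

Now put $a=K^{-\beta/d}$ and $b=K^{-\alpha/d}$. The range of $K$ gives $b^2\le1/m\lesssim b$. By Taylor expansion there are bounded $P_0,g_0\in V_K$ such that
$$\|P_0-\log\lambda\|_\infty\lesssim b,\qquad\|\chi\|_\infty\lesssim a,\quad\text{where }\chi=1-g_0\mu .$$
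If $\beta=0$ we take $g_0=0$.

The posterior density of $P$ is proportional to $\exp\{\int P\,\mathrm dN-n\int\mu e^P-\frac12\int P^2\}$. It is log-concave and factorizes over the cubes. Its logarithmic derivative in a direction $g\in V_K$ is
$$S(g)=\int g\,\mathrm dN-n\int g\mu e^P-\int gP .$$
We integrate by parts, as in Diaconis and Ylvisaker (1979). The Gaussian factor removes the boundary terms, and
$$\langle S(g)\rangle=0,\qquad\langle S(g)^2\rangle=\Big\langle\int g^2(n\mu e^P+1)\Big\rangle.\tag{4.7}$$

*The intensity.* Let $y=P-P_0$. Integration by parts against the vector field $y\mathbf 1_I$ gives (4.4), with
$$\Gamma(y)=n\int_I\mu e^{P_0}y(e^y-1),\qquad Z(g)=\int_Ig\,\mathrm dN-\int_Ig\,(n\mu e^{P_0}+P_0).$$
The required lower bound on $\Gamma$ always holds, because $y(e^y-1)\ge y^2/(1+|y|)$ and $\int_Iy^2\gtrsim\|y\|^2/K$.

The form $Z$ is a compensated Poisson integral over a cube with $O(m)$ expected points, plus a deterministic form of norm $O(mb+1)=O(\sqrt m)$. Bernstein's inequality, applied to its $q$ coordinates, verifies the other assumptions of Proposition 4.3. Hence $\mathbb E\langle\Gamma\rangle\lesssim1$ and $\mathbb E\langle\|y\|^2\rangle\lesssim1/m$ on each cube.

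With $r=P_0-\log\lambda$,
$$\frac{D(\lambda,e^P)}\lambda=e^r(e^y-1-y)+y(e^r-1)+(e^r-1-r)\lesssim y(e^y-1)+b|y|+b^2 .$$
Therefore
$$\mathbb E\Big\langle\int_ID(\lambda,e^P)\Big\rangle\lesssim\frac1n.\tag{4.8}$$
Summing over the cubes proves the first assertion.

*The mean of $y$.* We use the identity
$$e^P-\lambda=\lambda y+\lambda r+D(\lambda,e^P).\tag{4.9}$$
Let $\bar y=\mathbb E\langle y\rangle\in V_K$. Take $g=\bar y\mathbf 1_I$ in the first identity of (4.7) and average over the data. With (4.8) and (4.9), this gives
$$\frac{\|\bar y\|^2}K\lesssim\int_I\mu\lambda\bar y^2\lesssim\|\bar y\|\Big(\frac bK+\frac1n\Big).$$
Thus $\|\bar y\|\lesssim b+1/m\lesssim b$ on each cube.

*The mass.* By the definitions of $\chi$ and $S$,
$$\int(e^P-\lambda)=\int\chi\,(e^P-\lambda)+\frac1n\Big[\int g_0\,(\mathrm dN-n\mu\lambda\,\mathrm dz)-\int g_0P-S(g_0)\Big].$$
By (4.8) and (4.9), $\mathbb E\langle\int e^P\rangle\lesssim1$. By (4.7), the second term therefore has absolute mean $O(n^{-1/2})$.

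Insert (4.9) in the first term. The terms $\lambda r$ and $D(\lambda,e^P)$ contribute $O(ab+a/m)=O(ab)$ in absolute mean. The remaining term $\int\chi\lambda y$ has mean $O(ab)$. Under the joint law of $(N,P)$ it is a sum of $K$ independent variables, each of variance $O(a^2K^{-2}m^{-1})$. Its variance is thus $O(1/n)$. This proves the second assertion. ∎

### Proof of Corollary 3.1

For large integers $i$, let $E_i$ be the set of pairs in $\mathcal P$ such that $\sqrt n\,\mathbb E_{\lambda,\mu}|\hat M-M_\lambda|\le i$ for all $n\ge i$. For almost every configuration of points, $\hat M$ is continuous in $\mu$ by dominated convergence. The density of $N$ is continuous in $(\lambda,\mu)$. By Fatou's lemma, $E_i$ is closed.

Smooth pairs whose two defining norms are less than $L$ are uniformly dense in $\mathcal P$. Indeed, one can dilate $\log(\lambda/\lambda_0)$ and $\log(\mu/\mu_0)$ slightly about the centre of $\Omega$, mollify them, and multiply them by a number just below one.

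Every non-empty open subset of $\mathcal P$ therefore contains a class of the same form as $\mathcal P$, with a smooth centre and a small radius. Conditions $(A_K)$ and $(B_K)$ pass to this class. By Corollary 2.1(ii), it is not contained in $E_i$. Hence each $E_i$ is nowhere dense, and their union is meagre. ∎

### Proof of Corollary 3.2

We may assume $K\ge k_n$. Draw a pair from legs 2 and 4, as in the definition of $\bar B$, and then draw $N$. Let $T=|\hat M-M_\lambda|$. By (4.6), $\mathbb ET\ge2c_2\epsilon_n$ for some $c_2>0$.

The log-sum inequality gives $\int D(\lambda,\hat\lambda)\ge D(M_\lambda,\hat M)\gtrsim\min(T^2,T)$. By (4.5), $\mathbb E\min(T^2,T)\lesssim\epsilon_n^2$. The Cauchy–Schwarz inequality then yields
$$2c_2\epsilon_n\le c_2\epsilon_n+C\epsilon_n\,\mathbb P(T>c_2\epsilon_n)^{1/2}+C\epsilon_n^2 .$$
So there are a pair $(\lambda,\mu)$ on leg 2 or 4 and a sign $\sigma$ for which the event $\{\sigma(\hat M-M_\lambda)>c_2\epsilon_n\}$ has probability bounded away from zero.

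Let $t=c_3\epsilon_n$, $\mu_n=\mu-\sigma t$ and $\lambda_n=\lambda\mu/\mu_n$. We have $\tau\ge b\gtrsim\epsilon_n$. For $c_3$ small, the new pair therefore lies on the extended leg, hence in $\mathcal P$, and $|M_{\lambda_n}-M_\lambda|\le c_2\epsilon_n/4$.

The law of $N$ is unchanged. The new posterior is the old one tilted by $\exp(\sigma ntM_{\lambda'})$. Keep the notation $\hat M$ for the old posterior mean. By Jensen's inequality, the normalizing constant of the tilt is at least $\exp(\sigma nt\hat M)$. The new posterior thus gives mass at most $\exp(-ntc_2\epsilon_n/2)$ to
$$\{\lambda':\sigma(M_{\lambda'}-\hat M)\le-c_2\epsilon_n/2\}.$$
On the event above, this set contains $\{\lambda':\sigma(M_{\lambda'}-M_{\lambda_n})\le c_2\epsilon_n/4\}$. ∎

## 5 Auxiliary results

### Proof of Proposition 4.1

By the definition of the posterior mean,
$$F(N+\delta_z;\mu)-F(N;\mu)=\log\hat\lambda(z).\tag{5.1}$$

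*Integrability.* We first show that $F(N;\mu)$ is $\mathbb P_{\lambda,\mu}$-integrable for every pair in $\mathcal P$.

Under $(B_K)$, let $\pi'$ be the prior conditioned on the neighbourhood of $\lambda$ in that condition. Jensen's inequality gives the resolvability bound (Barron, 1999)
$$nR(\lambda,\mu)\le K+n\int\Big(\int\mu D(\lambda,\lambda')\Big)\mathrm d\pi'(\lambda')\lesssim K .$$
A finite divergence makes $\ell-F$ integrable, and $\ell$ is integrable.

Under $(A_K)$, represent $N$ by the first $|N|$ points of an i.i.d. sequence, where $|N|$ is Poisson with mean $x=n\int\lambda\mu$. Let $e_j$ be the expected absolute change in $F$ when the $(j+1)$-th point is added. Since $\rho<\infty$, we have $\mathbb E\int|\log\hat\lambda|<\infty$. By (5.1), $\sum_j\mathbb P(|N|=j)e_j<\infty$. Also $\mathbb P(|N|>j)\le e^x\,\mathbb P(|N|=j)$. Hence
$$\mathbb E|F|\le|F(\varnothing;\mu)|+\sum_j\mathbb P(|N|>j)\,e_j<\infty .$$

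*Domination.* In this step constants may depend on $n$ and on the path. Put $\nu_t=\lambda_t\mu_t$, fix $t_0$, and let $\gamma=L/8$. Set $\mu^\pm=e^{\pm2\gamma}\mu_{t_0}$ and $\nu^*=e^{2\gamma}\nu_{t_0}$. Both pairs $(\nu^*/\mu^\pm,\mu^\pm)$ belong to $\mathcal P$, and they give $N$ the same law $\mathbb P^*$. So $F^\pm=F(N;\mu^\pm)$ are $\mathbb P^*$-integrable.

For $t$ near $t_0$ we have $e^{-\gamma}\mu_{t_0}\le\mu_t\le e^\gamma\mu_{t_0}$ and $\nu_t\le e^{-\gamma}\nu^*$. Monotonicity gives $F^+\le F(N;\mu_t)\le F^-$. Jensen's inequality gives
$$F^--F(N;\mu_t)\ge n\int(\mu_t-\mu^-)\hat\lambda\ge c\hat M .$$
Therefore $\partial_tF(N;\mu_t)=-n\int\dot\mu_t\hat\lambda$ is bounded in absolute value by $C(F^--F^+)$.

The density $\mathrm d\mathbb P_{\lambda_t,\mu_t}/\mathrm d\mathbb P^*$ and its $t$-derivative are bounded by $C(1+|N|)e^{-\gamma|N|}\le C'$. We may thus differentiate under the expectation, and the derivative is continuous.

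*The derivative.* We obtain
$$\frac{\mathrm d}{\mathrm dt}\mathbb E F=-n\,\mathbb E\int\dot\mu_t\hat\lambda+\mathbb E\Big[F\Big(\int\frac{\dot\nu_t}{\nu_t}\mathrm dN-n\int\dot\nu_t\Big)\Big].$$
The Mecke formula (Last and Penrose, 2018, Theorem 4.1) states that
$$\mathbb E\Big[F(N)\int g\,\mathrm dN\Big]=n\int g(z)\nu_t(z)\,\mathbb EF(N+\delta_z)\,\mathrm dz .$$
With (5.1), it shows that the last term of the derivative equals $n\,\mathbb E\int\dot\nu_t\log\hat\lambda$.

On the other hand, $\mathbb E\,\ell(\lambda_t;\mu_t)=n\int(\nu_t\log\lambda_t-\nu_t)$ has derivative $n\int(\dot\nu_t\log\lambda_t-\dot\mu_t\lambda_t)$. Subtracting the two derivatives proves the formula. ∎

### Proof of Proposition 4.2

Let $\zeta_j$ be the conditional mean of $\omega_j$ given $\xi$, the data and the other signs. Fix $\xi$ and the other signs, and let $p_\pm$ be the densities of the data when $\omega_j=\pm1$. Then $\zeta_j=(p_+-p_-)/(p_++p_-)$, so $|\zeta_j|\le1$. Its conditional second moment is
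$$\frac12\int\frac{(p_+-p_-)^2}{p_++p_-}\le\int(\sqrt{p_+}-\sqrt{p_-})^2\le\eta^2 .$$

Put $\zeta(z)=\zeta_j$ on the $j$-th cube. Since $G$ is determined by $\xi$ and the data, conditioning cube by cube gives
$$\mathbb E\int fuG\le\|f\|_\infty\,\mathbb E\int|\zeta||G|\le\|f\|_\infty\,\mathbb E\int|\zeta|(s+|y|).$$
We have $\mathbb E\int|\zeta|\le\eta$. To bound $\mathbb E\int|\zeta||y|$, use Cauchy–Schwarz where $|y|\le1$ and $|\zeta|\le1$ elsewhere. This gives $\eta w+w^2$. The result follows from $y=su-G$. ∎

### Proof of Proposition 4.3

Write $x=\|y\|$. Insert in (4.4) the bounds $\int_Iy^2\ge cx^2/K$ and $\|Z\|x\le cx^2/(2K)+CK\|Z\|^2$. This proves the last assertion.

Since $m\gtrsim n^{\alpha/(\alpha+d)}$, the probability of $\mathcal A^c$ decays faster than any power of $n$. By Cauchy–Schwarz and the bound just proved, $\mathcal A^c$ contributes $O(1/n)$ to both expectations.

On $\mathcal A$, considering $x\le1$ and $x>1$ separately gives
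$$\|Z\|x\le\frac{\gamma m}2\,\frac{x^2}{1+x}+\frac{\|Z\|^2}{\gamma m}.$$
Hence (4.4) yields $\langle\Gamma\rangle\le2q+2\|Z\|^2/(\gamma m)$, and so $\mathbb E\langle\Gamma\rangle\lesssim1$.

Still on $\mathcal A$, the quantity $Q=\langle x^2/(1+x)\rangle$ satisfies $Q\le\langle\Gamma\rangle/(\gamma m)\lesssim1$. Thus $\langle x\rangle\le\sqrt{2Q}+2Q\lesssim\sqrt Q$. By Borell's lemma (Borell, 1974), the second moment of a norm under a log-concave probability measure is at most a universal constant times its squared first moment. Therefore $\langle x^2\rangle\lesssim\langle\Gamma\rangle/m$ on $\mathcal A$, which completes the proof. ∎

## 6 Appendix

### Proof of Theorem 3.1

*Lower bound.* Let $F$ be the logarithm of the integrated likelihood of $n+1$ observations, with the factors involving $\mu$ omitted. Let $(n+1)R(p,\mu)$ be the divergence between the law of these observations and its prior mixture.

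We check that $F$ is integrable. Under $(B_K)$ we have $R\lesssim K/n$, as before. Under $(A_K)$, write $F$ as the sum of $n+1$ successive log-predictive probabilities. Each is integrable. Indeed, the posterior from $i\le n$ observations equals the posterior from $n$ observations when the last $n-i$ outcomes are missing, an independent event of positive probability.

Along paths in $\mathcal P$ that are continuously differentiable in the uniform norm, the density of one observation is bounded above and below and has a bounded derivative. We can therefore differentiate under the expectation. Let $\hat p$ be the posterior mean from $n$ observations. Adding an observation at $z$ changes $F$ by $\log\hat p(z)$, $\log(1-\hat p(z))$ or $0$, according as the outcome is $1$, $0$ or missing. By symmetry of the $n+1$ observations,
$$\dot R=\mathbb E\int\Big[\partial_t(\mu p)\log\frac p{\hat p}+\partial_t\big(\mu(1-p)\big)\log\frac{1-p}{1-\hat p}\Big].$$
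With $\theta=\operatorname{logit}p$ and $y=\theta-\operatorname{logit}\hat p$, this becomes
$$\dot R=\mathbb E\int\big[\dot\mu\,D(p,\hat p)+\mu\dot\theta\,p(1-p)\,y\big].$$
For $|\theta|\le L$ we have
$$|p-\hat p-p(1-p)y|\lesssim\min(y^2,|y|)\lesssim D(p,\hat p).\tag{6.1}$$

Define $v,J,a,b,\tau,h,u,\xi$ as in the proof of Theorem 2.1. Put $\mu_0=1/2$ and $\mu_1=1/(2+au)$. Use the following loop, with all propensity scores multiplied by $\xi$.

1. At $\theta=bu$, move from $\mu_0$ to $\mu_1$, interpolating $\log\mu$ linearly.
2. At $\mu_1$, follow $\theta=bu+t/\mu_1$ for $t$ from $0$ to $\tau$.
3. At $\theta=(b+h)u+2\tau$, return from $\mu_1$ to $\mu_0$.
4. At $\mu_0$, follow $\theta=(b+h)u+t/\mu_0$ for $t$ from $\tau$ to $0$.
5. At $\mu_0$, follow $\theta=su$ for $s$ from $b+h$ to $b$.

Throughout the loop, $\|\theta\|_{(\alpha)}\lesssim bJ^\alpha+\tau$ and $\|\operatorname{logit}(\xi\mu)\|_{(\beta)}\lesssim aJ^\beta+c_0$. So the loop lies in $\mathcal P$ for $c_0$ small, and (4.5) follows as before.

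Divide the increments of $R$ by $\xi$ and average. Legs 1 and 3 contribute $O(av^2)$. On legs 2 and 4, (6.1) gives $\xi^{-1}\partial_tR=-B+O(\rho)$. On leg 5 we have $p(1-p)=1/4+O(s)$, and changing one sign changes the law of the sample by $O(ns^2J^{-d})$ in squared Hellinger distance. Step 5 therefore applies with $f=1/8$ and $G=\operatorname{logit}\hat p$. We obtain
$$c_*hb\le Cav^2+C\tau\Big(\sup_{\mathcal P}|B|+v^2\Big).$$
As in Step 6, $\sup_{\mathcal P}|B|+v^2\gtrsim r_n(K)$. This is the first assertion.

If $\beta<\alpha$ and $K\asymp k_n$, then $v^2=o(r_n(K))$. Together with the two-point bound $n^{-1/2}$, this gives the lower bound on $\mathcal E_n$.

*Upper bound.* Let $\Psi$ be the logistic function. Take the prior law of $\Psi(P)$, with $P$ as in Theorem 2.2 and $J=\lceil k_n^{1/d}\rceil$. Define $a,b,m,g_0,\chi$ as in the proof of that theorem, so that $b\asymp m^{-1/2}$. Choose $P_0\in V_K$ with $\|P_0-\theta\|_\infty\lesssim b$, and now let $y=P-P_0$. Put
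$$Y=\sum_iO_i\delta_{X_i},\qquad N=\sum_iO_iW_i\delta_{X_i}.$$

The posterior is log-concave. Its logarithmic derivative is $S(g)=\int g\,(\mathrm dN-\Psi(P)\,\mathrm dY)-\int gP$. Identity (4.4) holds with
$$\Gamma(y)=\int_Iy\,\big[\Psi(P_0+y)-\Psi(P_0)\big]\mathrm dY,\qquad Z(g)=\int_Ig\,(\mathrm dN-\Psi(P_0)\,\mathrm dY)-\int_IgP_0 .$$
Here $\Gamma(y)\gtrsim(1+\|y\|)^{-1}\int_Iy^2\,\mathrm dY$. Apply Bernstein's inequality to the coordinates of $Z$ and to the entries of the Gram matrix of $Y$ on $I$. This verifies the assumptions of Proposition 4.3, so $\mathbb E\langle\|y\|^2\rangle\lesssim1/m$ on each cube. Since $D(p,\Psi(P))\le(P-\theta)^2/8$, the sequence of priors is minimax.

With $\Delta=\Psi(P)-p$, write
$$\int\Delta=\int\chi\Delta+\frac1n\int g_0\Delta\,\mathrm dY-\frac1n\int g_0\Delta\,(\mathrm dY-n\mu\,\mathrm dz).$$
The first term has absolute mean $O(ab)$. The second equals
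$$\frac1n\Big[\int g_0\,(\mathrm dN-p\,\mathrm dY)-\int g_0P-S(g_0)\Big].$$
Its absolute mean is $O(n^{-1/2})$, because $\langle S(g_0)^2\rangle=\langle\int g_0^2\Psi'(P)\,\mathrm dY\rangle+\int g_0^2\lesssim n$.

In the third term, expand $\Delta=[\Psi(P_0)-p]+\Psi'(P_0)y+O(y^2)$ and bound the three parts in absolute mean.

* The first part is deterministic and bounded. It contributes $O(n^{-1/2})$.
* On each cube, the second part gives $n^{-1}Z'(y)$ for a linear form with $\mathbb E\|Z'\|^2\lesssim m$. By Cauchy–Schwarz, the cubes contribute $O(K/n)$ in total.
* On each cube, the third part is $O\big(n^{-1}(Y(I)+m)\|y\|^2\big)$. We have $Y(I)\le2m$ outside an event of probability at most $e^{-cm}$, and on that event we use the last bound of Proposition 4.3. The total is again $O(K/n)$.

Finally, $K/n\asymp b^2\le ab$ when $\beta<\alpha$. Hence $\mathcal E_n\lesssim n^{-1/2}+n^{-(\alpha+\beta)/(2\alpha+d)}$. ∎
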